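\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Backlog Cost of Convergence Time in Backpressure Control of CDMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xi and Yeh showed that the Maximum Differential Backlog (MDB) policy loses no throughput when its power control problem takes a time $T$ to solve. At distance $\eps$ from capacity, the classical drift argument bounds the mean backlog by $O((\sigma^2+T)/\eps)$, where $\sigma^2$ is the arrival variance per unit time. We determine how far this guarantee can be improved when weights and traffic types are selected once per convergence period. With Shannon rates, its order cannot be improved: one fixed three-user CDMA uplink attains it for every small $\eps$, at suitably chosen arrival rates. With nonnegative high-SINR rates, we prove the smaller bound $O(\sigma^2/\eps+T/\sqrt{\eps})$ for every multi-hop network with at least two transmitters and positive channel gains, and show that a two-user uplink attains it. When one link carries two traffic types, both lower bounds hold for every algorithm that improves the MDB objective monotonically while it converges.
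\end{abstract}

\section{Introduction}

The Maximum Differential Backlog (MDB) policy of Tassiulas and Ephremides~\cite{TE92} stabilizes a multi-hop network at all arrival rates in the interior of its stability region. In a wireless network, each decision of the policy is a weighted sum-rate maximization over the transmission powers~\cite{NMR03}, and a distributed solution takes time. Xi and Yeh~\cite{XY06} model this delay for CDMA networks. In their scheme the queues are sampled, the powers climb to the optimum for that sample over a period $T$, and the queues are sampled again. They prove throughput optimality for every finite $T$. The cost of slow convergence must therefore be sought in the backlog, which their theorem does not quantify.

Two lines of research suggest different answers. The first treats outdated queue information as an additive error in the drift of a quadratic Lyapunov function. This preserves stability~\cite{ESP05} and gives delay bounds that grow linearly with the recomputation interval~\cite{NMR02,YPC08,Nee10}. If $\eps$ is the distance to capacity and $\sigma^2$ is the arrival variance per unit time, the resulting bound is $O((\sigma^2+T)/\eps)$. In this bound, convergence time acts as additional variance.

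The second line compares the queues with a fluid trajectory. For networks with finitely many service vectors, the sensitivity theorem of Sharifnassab, Tsitsiklis and Golestani~\cite{STG1,STG2} implies that MaxWeight, recomputed every $T$ time units and fed at a constant rate, has backlog $O(T)$ \emph{uniformly in the load}. The factor $1/\eps$ multiplying $T$ is then an artifact of the quadratic analysis. Power control, however, offers a continuum of service vectors, and this theorem does not apply to it.

In this paper, we find the worst-case order of the backlog for both CDMA rate functions that appear in~\cite{XY06}. There are two sets of results.

First, for Shannon rates, we construct a three-user uplink whose worst-case backlog is
\[
\Theta\big((\sigma^2+T)/\eps\big).
\]
The network is fixed, and only the traffic depends on $\eps$. If one user has two traffic types, the lower bound holds for every monotone power control algorithm. With a single type, it holds for ordinary MaxWeight recomputed every $T$ time units. Deterministic arrivals are allowed in both cases.

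Second, for nonnegative high-SINR rates, the worst-case order is
\[
\Theta\big(\sigma^2/\eps+T/\sqrt{\eps}\big).
\]
The upper bound holds in every multi-hop network with at least two transmitters and positive channel gains, with no resource pooling assumption. The lower bound holds in a two-user uplink with three queues. Thus the high-SINR approximation, which is usually adopted to make the power control problem convex, also changes the exponent with which convergence time enters the backlog.

The closest negative results known to us are the following. Sharifnassab and Golestani~\cite{SG19} show that the sensitivity theorem fails for gradient fields of general convex functions. Their examples are not queueing networks and give no dependence on the load. Liu, Tan and Xu~\cite{LTX25} prove finite-horizon lower bounds for MaxWeight, even with deterministic arrivals, on families of highly asymmetric scheduling sets. Our bounds concern the long-run backlog of a fixed network, and are tight jointly in $T$, $\sigma$ and $\eps$.

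Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} gives a geometric criterion for large backlogs. Shannon rates are treated in Section~\ref{sec:shannon}, and high-SINR rates in Section~\ref{sec:high}. Three geometric lemmas are proved in the Appendix.

\section{Network Model and Iterative Control}\label{sec:model}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^1$, $L^2$ and maximum norms. The positive constants $c$ and $C$ may change from line to line. They never depend on $T$, $\eps$, $\sigma$, the initial state or the policy.

\subsection{Queues and Rate Regions}

The network has $L$ directed links $l=(i,j)$. Traffic of type $k$ leaves on reaching a set of nodes $\mathcal N_k$. Every node $i\notin\mathcal N_k$ has a buffer for type $k$ and a directed path to $\mathcal N_k$. There are $M$ buffers in all.

Time is divided into slots of length $T>0$. The backlog vector at the start of slot $t$ is $U[t]$, with $U[0]$ deterministic. The arrival vectors $B[t]\ge0$ are identically distributed, have independent components, and are independent of the past. We write
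\[
B[t]=Ta+\xi[t],\quad \E\xi[t]=0,\quad \E\|\xi[t]\|^2=\sigma^2T<\infty .
\]
Performance is measured by the mean backlog
\[
Q=\limsup_{N\to\infty}\frac1N\sum_{t<N}\E|U[t]|.
\]

Link rates lie in a compact convex set $\cC\subset\mathbb R_+^L$ that contains every nonnegative vector dominated by one of its points. Put
\[
H(b)=\max_{R\in\cC}b\cdot R,\qquad \bar r=\max_{R\in\cC}|R|.
\]
In a CDMA network, the feasible set $\Pi$ consists of the powers $P_{ij}\ge0$ with $P_i=\sum_jP_{ij}\le\hat P_i$, and
\[
\mathrm{SINR}_{ij}=\frac{Kh_{ij}P_{ij}}
{\theta_ih_{ij}(P_i-P_{ij})+\sum_{m\ne i}h_{mj}P_m+N_j}.
\]
Here $K$ is the processing gain, $\theta_i\in[0,1]$, and $N_j>0$. We consider two regions.

The \emph{Shannon region} consists of the nonnegative vectors dominated by a convex combination of the vectors $R(P)=(\log(1+\mathrm{SINR}_l(P)))_l$, $P\in\Pi$.

The \emph{high-SINR region} consists of the nonnegative vectors dominated by $(\log\mathrm{SINR}_l(P))_l$ for some $P\in\Pi$. It is convex, because these rates are concave in the logarithms of the powers~\cite{XY06}.\footnote{The function $\log\mathrm{SINR}$ is unbounded below, whereas the queueing model of~\cite{XY06} has nonnegative rates and a compact region. We follow the queueing model. Every link thus keeps $\mathrm{SINR}\ge1$, even when it carries no traffic.}

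The stability region $\Lambda$ is the set of $a\ge0$ for which there are flows $f_l^k\ge0$, with $(\sum_kf_l^k)_l\in\cC$, whose net outflow from each buffer is at least its arrival rate~\cite{NMR03}. We say that $a\ge0$ has \emph{margin} $\eps>0$ if $a+\eps\one\in\Lambda$.

\subsection{Ascent Policies}

For $u\in\mathbb R^M$ and $l=(i,j)$, let
\[
d_l^k(u)=u_i^k-u_j^k,\qquad b_l(u)=\max_k\,(d_l^k(u))^+,
\]
where $u_i^k=0$ for $i\in\mathcal N_k$. If $a$ has margin $\eps$, then for all $u\ge0$,
\begin{equation}\label{eq:margin}
u\cdot a\le H(b(u))-\eps|u|,\qquad |b(u)|\ge|u|/M.
\end{equation}
The first inequality follows by weighting the flow constraints by $u$. For the second, sum the differentials along a simple path from the largest buffer to its destination.

At the start of slot $t$, link $l$ selects a type $k_l$ maximizing $d_l^k(U[t])$, and keeps it for the slot. The weights are $b[t]=b(U[t])$. Let $R[t]\in\cC$ be the average rate vector over the slot. Link $l$ moves an amount $F_l[t]\in[0,TR_l[t]]$ of type $k_l$. It moves nothing if $b_l[t]=0$. It moves the full amount if $b_l[t]>0$ and the sending buffer starts with at least $\bar rT$, and so cannot run dry. With $\tilde F[t]$ denoting the net outflows of the buffers,
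\[
U[t+1]=U[t]+B[t]-\tilde F[t]\ge0 .
\]

\begin{definition}
For $b',b\ge0$ and $R\in\cC$, call $(b',b,R)$ an \emph{ascent triple} if $b\cdot R\ge b\cdot R'$ for some $R'\in\cC$ with $b'\cdot R'=H(b')$. A policy of the above form is an \emph{ascent policy} if $(b[t-1],b[t],R[t])$ is an ascent triple for every $t\ge1$.
\end{definition}

Any algorithm that starts each slot at the previous optimum and never lowers the current objective gives an ascent policy. This is the property of the gradient iterations on which the stability proof in~\cite{XY06} rests. If $R^*$ is a maximizer for $b$, an ascent triple satisfies
\begin{equation}\label{eq:ascent}
\begin{split}
H(b)-b\cdot R&\le b\cdot(R^*-R')\\
&\le(b-b')\cdot(R^*-R')\le\bar r|b-b'|.
\end{split}
\end{equation}

The classical bound follows quickly. We have $U[t]\cdot\tilde F[t]=b[t]\cdot F[t]\ge Tb[t]\cdot R[t]-CT^2$. By \eqref{eq:margin} and \eqref{eq:ascent}, the expected increment of $\|U[t]\|^2$ is at most $-2\eps T\,\E|U[t]|+C(T^2+\sigma^2T)$. Hence every ascent policy satisfies
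\begin{equation}\label{eq:classical}
Q\le C(\sigma^2+T)/\eps .
\end{equation}

\section{A Geometric Criterion for Large Backlogs}\label{sec:lower}

All our examples are \emph{uplinks}. Users $1,\dots,L$, with $L\ge2$, each have one link to a receiver $0$. Gains and noise equal one, so that
\[
\mathrm{SINR}_l=\frac{KP_l}{1+\sum_{m\ne l}P_m}.
\]
In the \emph{one-type} uplink, all traffic is of type I and is destined for $\{0\}$. The \emph{two-type} uplink also has a type II, destined for $\{0,2,\dots,L\}$. This simply gives user 1 a second buffer.

\subsection{Workload Bounds}

Fix $\mu\in(0,1]$ and $n\in[\mu,1/\mu]^L$. Let $\bar a_l$ be the total arrival rate at user $l$. The spare capacity in direction $n$, and the capacity lost in slot $t$, are
\[
g=H(n)-n\cdot\bar a,\qquad Y[t]=H(n)-n\cdot F[t]/T\ge0 .
\]
The first part of the next lemma is the usual comparison with a single server, as in~\cite{ES12}.

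\begin{lemma}\label{lem:work}
If $g>0$, then
\begin{equation}\label{eq:variance}
Q\ge\frac{\mu^3\sigma^2}{2g}-\frac{\bar rT}{2}.
\end{equation}
If also $Q<\infty$, then $N^{-1}\sum_{t<N}\E Y[t]\to g$.
\end{lemma}

\textit{Proof:} Let $Z[t]\le|U[t]|/\mu$ be the sum of the users' backlogs weighted by $n$. Then
\[
Z[t+1]=Z[t]+X[t]+TY[t],
\]
where the $X[t]$ are i.i.d., with mean $-Tg$, variance at least $\mu^2\sigma^2T$, and $X[t]\ge-TH(n)\ge-T\bar r/\mu$. So $Z[t]$ dominates the reflected random walk with increments $X[t]$ started at zero. The mean of that walk increases to its stationary mean, which satisfies
\[
2Tg\,\E Z_\infty=\E X^2-\E I^2,\qquad \E I=Tg,
\]
where $I=(Z_\infty+X)^-$ \cite[Ch.~X]{Asm03}. Since $I\le T\bar r/\mu$, we obtain \eqref{eq:variance}.

Next, $\E|U[t]|$ rises by at most $T|a|$ per slot. A value of order $N$ at time $N$ would therefore make $\sum_{t<N}\E|U[t]|$ of order $N^2$. If $Q<\infty$, it follows that $\E Z[N]/N\to0$, and summing the recursion gives the second claim. \qed

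Lemma~\ref{lem:work} reduces our task to nearly deterministic arrivals. Suppose that $g\le C\eps$ and $\eps\le\alpha\le1$, and that for some constant $c_1>0$ we have shown
\begin{equation}\label{eq:reduce}
Q\ge c_1T/\alpha\quad\text{whenever }\sigma^2\le c_1T .
\end{equation}
Then, for small $\eps$ and all $\sigma$ and $T$,
\begin{equation}\label{eq:both}
Q\ge c\,(\sigma^2/\eps+T/\alpha).
\end{equation}
Indeed, if $\sigma^2\le c_1T$, then $T\le Q/c_1$, and \eqref{eq:variance} gives $\sigma^2/\eps\le CQ$. If $\sigma^2>c_1T$, then for small $\eps$ the first term in \eqref{eq:variance} is at least twice the second, and $Q\ge c\sigma^2/\eps\ge cc_1T/\alpha$.

The \emph{frequency} of a sequence of events $A_t$ will mean $\limsup_NN^{-1}\sum_{t<N}\mathbb P(A_t)$. It is subadditive and invariant under shifts of time.

\subsection{Forced Motion of the Weights}

Near capacity, the rates must usually lie in a thin cap
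\[
\cC(n,\gamma)=\{R\in\cC:\ n\cdot R\ge H(n)-\gamma\}.
\]
Xi and Yeh~\cite{XY06} use a cap and an associated cone of weights to prove stability. We use the same objects in the opposite direction. A link that serves one of its two types for a whole slot changes its weight by order $T$. If the weights must stay near a cone of angle $\alpha$ while moving this far, their size must be at least of order $T/\alpha$.

Let $\psi(b)=b_1-(n_1/n_2)b_2$, which vanishes on multiples of $n$.

\begin{lemma}\label{lem:sweep}
Fix a two-type uplink, $\mu\in(0,1]$ and $C_0>0$. There are constants $J\ge2$, $G>0$, $\eta\in(0,1/4]$ and $\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $\eps\le\alpha\le1$ and $n\in[\mu,1/\mu]^L$. Let $v\in\cC$ satisfy $n\cdot v=H(n)$, $v_1\ge\mu$ and $v\ge\eps\one$. Suppose that for every $R\in\cC(n,G\eps)$,
\begin{enumerate}
\item[(i)] $\|R-v\|_\infty\le\eta$;
\item[(ii)] $|\psi(b)|\le C_0|b-b'|+\alpha|b|$ whenever $(b',b,R)$ is an ascent triple.
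\end{enumerate}
Then the arrival rates
\begin{equation}\label{eq:rates}
\begin{gathered}
a_1^{\rm I}=(1-1/J)v_1-\eps,\qquad a_1^{\rm II}=v_1/J-\eps,\\
a_l^{\rm I}=v_l-\eps\quad(l\ge2)
\end{gathered}
\end{equation}
have margin $\eps$, and every ascent policy satisfies \eqref{eq:both}. The constant $c$ depends only on the uplink, $\mu$ and $C_0$.
\end{lemma}

\textit{Proof:} Set $q=\lceil8C_0\rceil+3$ and
\[
J=12(q+1),\quad G=\frac{J(L+1)}{2\mu},\quad \eta=\frac{\mu^3}{8LJ},
\]
and take $\eps\le\eta$. The rates \eqref{eq:rates} are nonnegative, have margin $\eps$, and give $0<g\le(L+1)\eps/\mu$. It suffices to prove \eqref{eq:reduce}, so assume $Q<\infty$ and $\sigma^2\le2\eta^2T/J$.

Call slot $t$ \emph{good} if $Y[t]\le G\eps$, $\|\xi[t]\|\le\eta T$, and link 1 selects type I. The first condition fails with frequency at most $2/J$, by Lemma~\ref{lem:work} and Markov's inequality. So does the second, by Chebyshev's inequality.

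When the first condition holds, both $R[t]$ and $F[t]/T$ lie in $\cC(n,G\eps)$. By (i), link 1 then moves at least $Tv_1/2$. Type II receives less than $Tv_1/J$ per slot on average, so the slots in which the first condition holds and type II is selected have frequency at most $2/J$. Altogether, the event that one of the slots $s,\dots,s+q$ is not good has frequency at most $6(q+1)/J=1/2$.

Consider a window $s,\dots,s+q$ of good slots, and let $\delta=Tv_1/J$. Throughout the window, $b[t]$ is the vector of type I backlogs. Hence, for $s\le t<s+q$,
\[
b[t+1]-b[t]=(-\delta,0,\dots,0)+e[t],
\]
where $|e[t]|\le L(2\eta+\eps)T\le\mu^2\delta/2$. Each step has $L^1$ length at most $2\delta$. Since $|\psi(x)|\le|x|/\mu^2$, each step also lowers $\psi$ by at least $\delta/2$. Applying (ii) in slots $s+1$ and $s+q$ gives
\[
\frac{(q-1)\delta}{2}\le4C_0\delta+\alpha\big(|U[s+1]|+|U[s+q]|\big).
\]
Thus $|U[s+1]|+|U[s+q]|\ge\delta/\alpha$. Taking expectations and averaging over $s$ yields $Q\ge\delta/(4\alpha)\ge\mu T/(4J\alpha)$. \qed

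\section{Convergence Time under Shannon Rates}\label{sec:shannon}

\subsection{A Three-User Uplink}

Fix any $K\ge3$, and let $\hat P$ be the positive root of
\[
\hat P^2=1+K\hat P .
\]
Users 1 and 2 have peak power $\hat P$. User 3 has a small peak power $\hat P_3>0$, depending only on $K$, which is fixed in Appendix~\ref{app:shannon}.

In the one-type uplink, \emph{sampled MaxWeight with lag} $j\in\{0,1\}$ uses a single power vector throughout slot $t$, chosen to maximize $U[t-j]\cdot R(P)$. For either lag it is an ascent policy.

\begin{theorem}\label{thm:shannon}
Consider this uplink with its Shannon region, in either of the following settings:
\begin{enumerate}
\item[(a)] two types, under any ascent policy;
\item[(b)] one type, under sampled MaxWeight with lag $0$ or $1$.
\end{enumerate}
There are $c,\eps_0>0$ and, for each $\eps\in(0,\eps_0]$, a vector $a$ with margin $\eps$ such that
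\[
Q\ge c\,(\sigma^2+T)/\eps
\]
for every such policy, every $T>0$ and every arrival law with rate $a$. Hence \eqref{eq:classical} is tight up to a constant factor.
\end{theorem}

\subsection{Geometric Analysis}

Let $\rho=\log\hat P>1$. The power vectors $P^+=(\hat P,0,0)$, $P^-=(0,\hat P,0)$ and $P^\circ=(\hat P,\hat P,0)$ give the collinear rate vectors
\[
v^+=(2\rho,0,0),\quad v^-=(0,2\rho,0),\quad v^\circ=(\rho,\rho,0).
\]
Define
\[
\nu=\frac{2(1+2\hat P)}{(1+\hat P)^2}\in(0,1),\qquad n_\tau=(1,1,\nu+\tau).
\]
For the weights $n_0$, all three vectors are optimal, and user 3 is just indifferent to joining users 1 and 2 at $P^\circ$. For small $\tau>0$ it does join, and simultaneous transmission gains an advantage of order $\tau^2$. A relative imbalance of the same order between the first two weights then switches one of these users off. The next lemma makes this precise.

\begin{lemma}\label{lem:shannon}
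There are $\kappa_0,C>0$ such that, for every $\eta>0$, the following hold for all sufficiently small $\tau>0$.
\begin{enumerate}
\item[(a)] $\kappa_0\tau^2\le H(n_\tau)-2\rho\le C\tau^2$, and every maximizer $v$ for $n_\tau$ has $v_3\ge\kappa_0\tau$.
\item[(b)] If $P\in\Pi$ and $n_\tau\cdot R(P)>2\rho$, then $\|R(P)-v^\circ\|_\infty\le\eta$.
\item[(c)] If $R\in\cC$, $n_\tau\cdot R\ge2\rho$ and $|R_1-R_2|\le1/2$, then for all $b\ge0$,
\[
|b_1-b_2|\le4\big(H(b)-b\cdot R\big)+C\tau^2|b| .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:shannon}. Below we take $\mu=\min\{\nu,1/2\}$ and $n=n_\tau$, so that $\psi(b)=b_1-b_2$. We let $v$ be a maximizer for $n_\tau$ of the form $R(P)$.

\medskip
\textit{Proof of Theorem~\ref{thm:shannon}(a):} Take $J,G,\eta$ from Lemma~\ref{lem:sweep} with $C_0=4\bar r$. Put $\lambda=\eta/(4\bar r+4)$, and define $\tau$ by $\lambda\kappa_0\tau^2=G\eps$.

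A vector $R\in\cC(n,G\eps)$ is dominated by a convex combination $\hat R$ of vectors $R(P)$. Apply Lemma~\ref{lem:shannon} with $\eta/4$ in place of $\eta$. Each $R(P)$ with $\|R(P)-v^\circ\|_\infty>\eta/4$ has $n\cdot R(P)\le H(n)-\kappa_0\tau^2$, so such vectors have total weight at most $\lambda$ in $\hat R$. Also $\|\hat R-R\|_\infty\le G\eps/\mu\le\lambda$ for small $\eps$. Therefore
\[
\|R-v^\circ\|_\infty\le\eta/4+\lambda\bar r+\lambda=\eta/2 .
\]
This applies to $v$ as well, which proves (i). It also gives $v_1,v_2\ge1/2$, while $v_3\ge\kappa_0\tau\ge\eps$ for small $\eps$.

Every $R$ in the cap now meets the hypotheses of Lemma~\ref{lem:shannon}(c). Together with \eqref{eq:ascent}, this proves (ii) with $\alpha=\max\{C\tau^2,\eps\}$, a constant multiple of $\eps$. Lemma~\ref{lem:sweep} completes the proof. \qed

With one type, we force the weights to move by placing the arrival vector between $v$ and $v^+$.

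\medskip
\textit{Proof of Theorem~\ref{thm:shannon}(b):} Let $J\ge2$ be a constant to be chosen. Put $\eta=1/(8J)$, $\tau^2=J\eps$ and
\[
a=(1-1/J)v+v^+/J-\eps\one .
\]
For small $\eps$, Lemma~\ref{lem:shannon} gives $\|v-v^\circ\|_\infty\le\eta$ and $a\ge0$. So $a$ has margin $\eps$, and
\[
g=\frac{H(n)-2\rho}{J}+\eps|n|\le C'\eps,
\]
with $C'$ independent of $J$. Choose $J\ge12C'/\kappa_0$. It suffices to prove \eqref{eq:reduce} with $\alpha=\eps$, so assume $Q<\infty$ and $\sigma^2\le\eta^2T/12$.

Call slot $t$ good if $Y[t]<\kappa_0\tau^2$ and $\|\xi[t]\|\le\eta T$. Each condition fails with frequency at most $1/12$. In a good slot, $n\cdot R[t]>2\rho$. Since $R[t]$ comes from a single power vector, Lemma~\ref{lem:shannon}(b) gives $\|R[t]-v^\circ\|_\infty\le\eta$. Moreover, $\|R[t]-F[t]/T\|_\infty\le\kappa_0\tau^2/\mu\le\eta$ for small $\eps$. As $a_1-a_2\ge2\rho/J-2\eta$, the difference $U_1-U_2$ increases during a good slot by at least
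\[
T(2\rho/J-8\eta)\ge T/J .
\]

Suppose that slots $s$, $s+1$ and $s+2$ are good, which fails with frequency at most $1/2$. The vectors $R[s+j]$ and $R[s+j+1]$ are maximizers for $U[s]$ and $U[s+1]$. By Lemma~\ref{lem:shannon}(c), $|U_1-U_2|\le C\tau^2|U|$ at both times $s$ and $s+1$. Hence
\[
CJ\eps\big(|U[s]|+|U[s+1]|\big)\ge T/J .
\]
Averaging over $s$ gives $Q\ge cT/\eps$. \qed

\section{Convergence Time in the High-SINR Regime}\label{sec:high}

Call a CDMA network \emph{fully coupled} if at least two nodes have outgoing links, and $h_{mj}>0$ whenever $m$ has an outgoing link and $j$ has an incoming link. For a relay, this includes the self-interference gain $h_{jj}$. Uplinks are fully coupled.

\begin{theorem}\label{thm:upper}
For every fully coupled multi-hop network with its high-SINR region, there is a constant $C$ such that every ascent policy satisfies
\[
Q\le C\left(\frac{\sigma^2}{\eps}+\frac{T}{\sqrt\eps}\right)
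\]
for all $T>0$ and all arrivals whose rate has margin $\eps>0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider any two-type uplink with its high-SINR region. Let $v=(\log\mathrm{SINR}_l(P))_l$ have positive entries, where $P\in\Pi$ has exactly one user at peak power. There are $J,c,\eps_0>0$ such that, at the rates \eqref{eq:rates} with $0<\eps\le\eps_0$,
\[
Q\ge c\left(\frac{\sigma^2}{\eps}+\frac{T}{\sqrt\eps}\right)
\]
for every ascent policy, every $T>0$ and every arrival law.
\end{theorem}

For example, Theorem~\ref{thm:lower} applies to two users with unit peak powers, $K>4$ and $P=(1,1/2)$.

\subsection{Curvature of the Rate Region}

Both theorems rest on the following property, proved in Appendix~\ref{app:curv}.

\begin{lemma}\label{lem:curv}
For the high-SINR region of a fully coupled network, there is $\kappa>0$ such that
\[
\tfrac12(R+R')+\kappa\|R-R'\|^2\one\in\cC\quad\text{for all }R,R'\in\cC .
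\]
\end{lemma}

We draw consequences that are familiar for strongly convex sets~\cite{Via83}. Let $b\ge0$ be nonzero, with maximizer $R^*$. Applying the lemma to $R$ and $R^*$ gives
\begin{equation}\label{eq:growth}
H(b)-b\cdot R\ge2\kappa|b|\,\|R-R^*\|^2,\qquad R\in\cC .
\end{equation}
If $R'$ is a maximizer for $b'$, then \eqref{eq:ascent} and \eqref{eq:growth} give $\|R'-R^*\|\le\|b-b'\|/(2\kappa|b|)$. Using both inequalities once more, every ascent triple $(b',b,R)$ satisfies
\begin{equation}\label{eq:near}
H(b)-b\cdot R\le\frac{\|b-b'\|^2}{2\kappa|b|},\quad
\|R-R^*\|\le\frac{\|b-b'\|}{2\kappa|b|}.
\end{equation}
Finally, let $\beta\ge0$ have maximizer $R''$. Then $\|R''-R^*\|\le\|\beta-b\|/(2\kappa|b|)$, and so
\begin{equation}\label{eq:third}
\begin{split}
H(\beta)-\beta\cdot R&\le H(b)-b\cdot R+(\beta-b)\cdot(R''-R)\\
&\le\frac{(\|\beta-b\|+\|b-b'\|)^2}{2\kappa|b|}.
\end{split}
\end{equation}

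\textit{Proof of Theorem~\ref{thm:lower}:} Let $y(x)=e^x/(K+e^x)$. The condition $R_l\le\log\mathrm{SINR}_l(P)$ is equivalent to $y(R_l)\le P_l/(1+|P|)$. It follows that $\cC$ is the set of $R\ge0$ with
\[
y(R_l)/\hat P_l+\sum_my(R_m)\le1\quad\text{for all }l .
\]
For the converse implication, use the powers $y(R_l)/(1-\sum_my(R_m))$.

Exactly one of these constraints is active at $v$, and its gradient has positive entries. Near $v$, therefore, the boundary is smooth and its normal is Lipschitz. Let $n$ be the outward normal at $v$ with $|n|=1$, and take $\mu=\min\{v_1,n_1,\dots,n_L\}$. Since $\psi(n)=0$, every nonzero $b\ge0$ with maximizer $R^*$ satisfies
\[
|\psi(b)|\le C_1|b|\,\|R^*-v\| .
\]
For $R^*$ near $v$ this is the Lipschitz property, and otherwise it holds after enlarging $C_1$.

By \eqref{eq:growth}, every $R\in\cC(n,G\eps)$ has $\|R-v\|\le\sqrt{G\eps/(2\kappa)}$. With \eqref{eq:near}, this gives condition (ii) of Lemma~\ref{lem:sweep} for
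\[
C_0=\frac{C_1}{2\kappa},\qquad \alpha=C_1\sqrt{\frac{G\eps}{2\kappa}} .
\]
The constant $C_0$ does not depend on $G$, so $J,G,\eta$ may be taken from that lemma. Condition (i) and the remaining hypotheses hold for small $\eps$. \qed

\subsection{A Lyapunov Function Adapted to Ties}

We turn to Theorem~\ref{thm:upper}. Divide all amounts of traffic by $T$. Slots then have length one, $\E\|\xi[t]\|^2=s^2$ with $s^2=\sigma^2/T$, and we must prove
\begin{equation}\label{eq:goal}
Q\le C(s^2/\eps+1/\sqrt\eps).
\end{equation}
Note that $\eps\le\bar r$, and that $\|a-\tilde F[t]\|\le D$ for a constant $D$ of the network.

The function $\|u\|^2$ can gain a constant amount per slot from links that alternate between nearly tied types, and from nearly empty buffers. We modify it so that its gradient treats near ties as exact ties. Let $\mathcal F$ consist of the nonzero linear forms among
\[
u_i^k,\qquad d_l^k(u),\qquad d_l^k(u)-d_l^{k'}(u),
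\]
each normalized and identified with a unit vector.

\begin{lemma}\label{lem:snap}
There are a convex function $V$ on $\mathbb R^M$ and a measurable map $w$ such that, for every $z$,
\begin{enumerate}
\item[(a)] $0\le V(z)-\|z\|^2\le C$ and $\|w(z)-z\|\le C$;
\item[(b)] $2w(z)$ is a subgradient of $V$ at $z$;
\item[(c)] for every $f\in\mathcal F$, either $f\cdot w(z)=0$ or
\[
|f\cdot w(z)|>\|w(z)-z\|+D+2+\bar r .
\]
\end{enumerate}
\end{lemma}

The construction is in Appendix~\ref{app:snap}. Lyapunov functions whose partial derivatives vanish at empty buffers are used by Meyn~\cite{Mey09}, and our hierarchy of distances to the ties is in the spirit of~\cite{STG1}.

\begin{lemma}\label{lem:drift}
If $\|z-U[t]\|\le D+2$ and $w=w(z)$, then
\[
w\cdot(a-\tilde F[t])\le-\eps|w|+H(b(w))-b(w)\cdot R[t].
\]
\end{lemma}

\textit{Proof:} Write $u=U[t]$. By Lemma~\ref{lem:snap}(c), whenever $f\cdot w\ne0$, the number $f\cdot u$ has the same sign and has modulus greater than $\bar r$. In particular $w\ge0$, and the selected type $k_l$ also maximizes $d_l^k(w)$.

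If $b_l(u)=0$, then $F_l[t]=0$ and $b_l(w)=0$. If $b_l(u)>0$, then $d_l^{k_l}(w)=b_l(w)$. If in addition $b_l(w)>0$, the sending buffer has a positive coordinate in $w$. It therefore holds more than $\bar r$, and $F_l[t]=R_l[t]$. In all cases $d_l^{k_l}(w)F_l[t]=b_l(w)R_l[t]$. Summing over links gives $w\cdot\tilde F[t]=b(w)\cdot R[t]$, and \eqref{eq:margin} finishes the proof. \qed

\textit{Proof of Theorem~\ref{thm:upper}:} Fix $t\ge1$, and write $u=U[t]$, $u^+=U[t+1]$ and $\chi=\|\xi[t-1]\|+\|\xi[t]\|$. We first show that, whenever $\|z-u^+\|\le1$,
\begin{equation}\label{eq:step}
w(z)\cdot(a-\tilde F[t])\le-\eps|u^+|+C\eps+\frac{C}{1+|u^+|}+C\chi^2 .
\end{equation}

If $\chi\le1$, Lemma~\ref{lem:drift} applies to $z$. The points $w=w(z)$, $U[t-1]$, $u$ and $u^+$ are within a constant distance of each other, and $b(\cdot)$ and $H$ are Lipschitz. So the term $H(b(w))-b(w)\cdot R[t]$ is at most $C$ by \eqref{eq:ascent}. For $u\ne0$ it is also at most $C/|u|$, by \eqref{eq:third} and \eqref{eq:margin}. This gives \eqref{eq:step}.

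If $\chi>1$, apply Lemma~\ref{lem:drift} at the point $u$. The corresponding term is at most $C\chi$ by \eqref{eq:ascent}. Both $w(z)$ and $u^+$ are within $C\chi$ of $w(u)$. The left side of \eqref{eq:step} is thus at most $-\eps|u^+|+C\chi$, which suffices.

Next, let $\varphi$ be a smooth even probability density supported in the unit ball, and put $\bar V=V*\varphi$. This function is convex, and
\[
\nabla\bar V(x)=2\int w(x+\zeta)\varphi(\zeta)\,d\zeta .
\]
Because $V-\|\cdot\|^2$ is bounded and nonnegative, $\bar V$ has bounded Hessian and $0\le\bar V(x)-\|x\|^2\le C$. For $\Omega\ge1$, define
\[
W=\Psi\circ\bar V,\qquad \Psi(y)=\big((\sqrt y-\Omega)^+\big)^2 .
\]
The derivative $\Psi'(y)=(1-\Omega/\sqrt y)^+$ is nondecreasing and lies in $[0,1]$, so $W$ is convex. Where $\bar V>\Omega^2$, we have $\Psi''(\bar V)\le1/(2\bar V)$ and $\|\nabla\bar V\|^2\le C\bar V$. Hence $\nabla W$ is Lipschitz with a constant independent of $\Omega$. Since $\xi[t]$ is centered and independent of $u$,
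\begin{equation}\label{eq:noise}
\E W(u+\xi[t])\le\E W(u)+Cs^2 .
\end{equation}

Choose $\Omega=C_2/\sqrt\eps$ with $C_2$ large. Then $\bar V(u^+)>\Omega^2$ implies $|u^+|\ge\Omega/2$, and the two middle terms on the right of \eqref{eq:step} sum to at most $\eps|u^+|/2$. We now use convexity at the \emph{end} of the slot, so that no second-order term appears:
\begin{align*}
W(u^+)-W(u+\xi[t])&\le\nabla W(u^+)\cdot(a-\tilde F[t])\\
&\le-\eps\,\Psi'(\bar V(u^+))\,|u^+|+C\chi^2\\
&\le-\eps\big(\|u^+\|/2-\Omega\big)+C\chi^2 .
\end{align*}
The last line uses $\Psi'(\bar V(u^+))\ge1/2$ when $\|u^+\|\ge2\Omega$. Take expectations, note that $\E\chi^2\le4s^2$, and add \eqref{eq:noise}. Summing over $t$ and using $W\ge0$ gives $Q\le C(\Omega+s^2/\eps)$, which is \eqref{eq:goal}. \qed

\section{Conclusion}

We have determined the worst-case backlog of iterative MDB control under two CDMA rate models. Fix $\sigma>0$. In fully coupled high-SINR networks, the backlog stays $O(1/\eps)$ for convergence times up to order $\eps^{-1/2}$, and a two-user uplink shows that this range cannot be extended. With Shannon rates, a three-user uplink keeps a worst-case backlog of order $1/\eps$ only if the convergence time stays bounded.

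The lower bounds concern policies that select weights and types once per convergence period. They do not apply to schemes that resample the queues during convergence. In the Shannon example, the peak powers are tuned to the processing gain and the arrival vector is chosen anew for each $\eps$; we do not claim that bound along a fixed ray. The exponent for high-SINR networks with some zero gains remains open.

\appendices

\section{Proof of Lemma~\ref{lem:shannon}}\label{app:shannon}

Let $\Phi(P)=n_0\cdot R(P)$ on $[0,\hat P]^2\times[0,1]$.

On the face $P_3=0$, scaling up a nonzero power vector strictly increases $\Phi$. On the edge $P=(\hat P,x,0)$, the identity $\hat P^2=1+K\hat P$ gives
\[
e^{\Phi}-\hat P^2=\frac{Kx(x-\hat P)}{(1+x)(1+\hat P)} .
\]
By symmetry, the maximum of $\Phi$ on the face is $2\rho$, attained only at $P^+$, $P^-$ and $P^\circ$. This is a tied case of the binary power control optimum for two links~\cite{GGOK08}.

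The same formula shows that $\partial_2\Phi(P^+)<0$ and $\partial_1\Phi(P^\circ)=\partial_2\Phi(P^\circ)>0$. Also $\partial_1\Phi(P^+)>0$ and
\[
\partial_3\Phi(P^+)=-\frac K{\hat P}+\frac{\nu K}{1+\hat P}<0 .
\]
So $\Phi$ falls at a linear rate in every feasible direction from $P^+$, and likewise from $P^-$. Along $P=(\hat P,\hat P,p)$,
\[
\Phi=2\log\frac{\hat P^2+\hat P+p}{1+\hat P+p}
+\nu\log\Big(1+\frac{Kp}{1+2\hat P}\Big).
\]
At $p=0$ the first derivative vanishes by the choice of $\nu$, and the second derivative is
\[
\frac{2K}{(1+\hat P)^2}\Big(\frac1{\hat P}-\frac K{1+2\hat P}\Big)<0,
\]
since $K\ge3$ and $\hat P>1$. With $x=2\hat P-P_1-P_2\ge0$, Taylor's theorem gives $2\rho-\Phi\ge c(x+P_3^2)$ near $P^\circ$.

Fix open neighborhoods of the three points on which these local estimates hold. By compactness, we can choose $\hat P_3\in(0,1]$ so small that $\Phi<2\rho$ on the rest of $\Pi$. Then, throughout $\Pi$,
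\begin{equation}\label{eq:gap}
\begin{split}
2\rho-\Phi(P)\ge c\min\{&\|P-P^+\|,\ \|P-P^-\|,\\
&\|P-P^\circ\|^2\}.
\end{split}
\end{equation}
Each of the three distances is at least $P_3$, and $R_3(P)\le KP_3$. So there is $\kappa_1>0$ with
\begin{equation}\label{eq:quad}
n_0\cdot R+\kappa_1R_3^2\le2\rho
\end{equation}
for every $R=R(P)$. The left side is convex and increasing on $\mathbb R_+^3$, so \eqref{eq:quad} holds on all of $\cC$. Conversely, for all small $x\ge0$, the powers $(\hat P,\hat P,p)$ provide a point $y(x)\in\cC$ with
\begin{equation}\label{eq:curve}
y_1=y_2,\quad y_3=x,\quad n_0\cdot y\ge2\rho-\kappa_2x^2 ,
\end{equation}
where $\kappa_2>0$ is a constant.

(a) Taking $x=\tau/(2\kappa_2)$ in \eqref{eq:curve} gives the lower bound with $\kappa_0=1/(4\kappa_2)$. Inequality \eqref{eq:quad} gives $H(n_\tau)\le2\rho+\tau^2/(4\kappa_1)$. Since $n_0\cdot v\le2\rho$, a maximizer has $\tau v_3\ge\kappa_0\tau^2$.

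(b) If $\|R(P)-v^\circ\|_\infty>\eta$, then $P$ is bounded away from $P^\circ$. By \eqref{eq:gap}, $2\rho-\Phi(P)\ge c_\eta R_3(P)$ for some $c_\eta>0$. Hence $n_\tau\cdot R(P)\le2\rho$ once $\tau\le c_\eta$.

(c) The hypothesis and \eqref{eq:quad} give $R_3\le\tau/\kappa_1$. For small $\tau$ we may therefore define
\[
z^\pm=\tfrac12\big(y(2R_3)+v^\pm\big)\in\cC .
\]
These points have $z_3^\pm=R_3$ and $z_1^\pm-z_2^\pm=\pm\rho$. They also have $n_0\cdot z^\pm\ge2\rho-C\tau^2\ge n_0\cdot R-C\tau^2$, whence $z_1^\pm+z_2^\pm\ge R_1+R_2-C\tau^2$. Thus
\begin{align*}
H(b)-b\cdot R&\ge b\cdot(z^\pm-R)\\
&\ge\frac{b_1-b_2}{2}\big(\pm\rho-R_1+R_2\big)-C\tau^2|b| .
\end{align*}
Choose the sign of $b_1-b_2$. As $\rho>1$ and $|R_1-R_2|\le1/2$, the first term is at least $|b_1-b_2|/4$. \qed

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Let $S$ be the vector of logarithms of the link powers, and let $\Gamma_l(S)=\log\mathrm{SINR}_l$. The set $\mathcal S$ of feasible $S$ with $\Gamma(S)\ge0$ is convex. It is compact, because $\Gamma_{ij}\ge0$ forces $P_{ij}\ge N_j/(Kh_{ij})$.

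Every $R\in\cC$ equals $\Gamma(S)$ for some $S\in\mathcal S$. To see this, minimize the total power subject to $\Gamma(S)\ge R$. A link with slack could lower its power without harming any other link.

Write $R=\Gamma(S)$ and $R'=\Gamma(S')$. Let $\Delta=\|S-S'\|_\infty$ be attained on a link $l_0$ leaving node $i$. By concavity, the midpoint $\bar S$ satisfies $\Gamma(\bar S)\ge(R+R')/2$.

Consider a link $l$ that does not leave $i$. Let $\pi_{l'}$ be the share of its interference plus noise that comes from link $l'$. Minus the second derivative of $\Gamma_l$ in a direction $x$ is
\[
\sum_{l'}\pi_{l'}x_{l'}^2-\Big(\sum_{l'}\pi_{l'}x_{l'}\Big)^2
\ge\Big(1-\sum_{l'}\pi_{l'}\Big)\pi_{l_0}x_{l_0}^2 ,
\]
by the Cauchy--Schwarz inequality. Positive noise, full coupling and compactness bound the right side below by $cx_{l_0}^2$ on $\mathcal S$. Hence all such links satisfy
\[
\Gamma_l(\bar S)\ge(R_l+R_l')/2+2\delta,\qquad \delta=c\Delta^2,
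\]
where $c$ is small enough that $\delta\le1$.

Now multiply the powers of all nodes other than $i$ by $e^{-\delta}$. Their links lose at most $\delta$ in rate. On a link leaving $i$, these nodes supplied a share of the interference plus noise that is bounded below, so the link gains at least $c\delta$. Every link now exceeds its midpoint rate by at least $c\Delta^2$. Finally $\|R-R'\|\le C\Delta$, since $\Gamma$ is Lipschitz on $\mathcal S$. \qed

\section{Proof of Lemma~\ref{lem:snap}}\label{app:snap}

Let $\mathcal X$ be the finite family of all intersections of hyperplanes $f^\perp$, $f\in\mathcal F$, including $\mathbb R^M$ itself. Write $\pi_X$ for the orthogonal projection onto $X$. Let $\gamma$ be the least nonzero value of $\|\pi_Xf\|$ over $X\in\mathcal X$ and $f\in\mathcal F$. Put $r=D+3+\bar r$ and
\[
\omega_0=0,\qquad \omega_{p+1}=\omega_p+(\sqrt{\omega_p}+r)^2/\gamma^2 .
\]
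Define
\[
V(z)=\max_{X\in\mathcal X}\big\{\|\pi_Xz\|^2+\omega_{\mathrm{codim}\,X}\big\}.
\]
Let $w(z)=\pi_Xz$, where $X$ is the first maximizer in a fixed ordering of $\mathcal X$, and let $p$ be its codimension.

The function $V$ is a maximum of convex quadratics, which gives convexity and (b). Comparison with $\mathbb R^M$ gives $\|z\|^2\le V(z)\le\|z\|^2+\omega_M$ and $\|w(z)-z\|^2\le\omega_p$. This proves (a).

If $f\cdot w(z)\ne0$, then $X'=X\cap f^\perp$ belongs to $\mathcal X$ and has codimension $p+1$. Since $X$ is a maximizer,
\[
\frac{(f\cdot w(z))^2}{\|\pi_Xf\|^2}
=\|\pi_Xz\|^2-\|\pi_{X'}z\|^2\ge\omega_{p+1}-\omega_p .
\]
Therefore $|f\cdot w(z)|\ge\sqrt{\omega_p}+r\ge\|w(z)-z\|+r$, which proves (c). \qed

\end{document}
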